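# A proof of calibration via a Riemann sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized forecaster of binary events can be calibrated to any accuracy against an opponent who sees the past but not the current forecast. This note gives a short proof. Keep an exponential moving average of the outcomes and round it at random to a neighboring grid point. Apart from the rounding, the accumulated calibration error is then a Riemann sum along the path of the average, and the corresponding integrals telescope. No approachability, minimax or fixed point theorem is used. The moving average and the rounding both come from earlier work; the contribution is the analysis. Foster (1999) also asserts the theorem for his own rule, and I prove that clause by a separate direct calculation. *Journal of Economic Literature* Classification Numbers: C70, C73, C53.

Key words: Calibration, individual sequences, exponential smoothing, randomized rounding.

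---

Collect the days on which a forecaster announced a 30% chance of rain. She is calibrated if it rained on about 30% of them, and likewise for the other numbers she announces. Now suppose that each evening she moves her estimate a small fraction $\eta$ of the way toward what happened. When the estimate is near $.3$, a wet day raises it by about $.7\eta$ and a dry day lowers it by about $.3\eta$. The estimate passes this level going down as often as going up, give or take one. So we should expect three wet days there for every seven dry ones. The proof below makes this observation precise.

That calibration can be guaranteed against an opponent is due to Foster and Vohra (1998). The shortest proofs I know rest on a theorem about games. Hart (2022, an argument from 1995) uses the minimax theorem, and Foster (1999) and Mannor and Stoltz (2010) use the approachability theorem of Blackwell (1956). Foster and Hart (2021) give a simple explicit rule, which records the error of every forecast value and hedges where these errors change sign. Its guarantee comes from their general forecast-hedging theorem, with a further argument for almost sure convergence. Arunachaleswaran et al. (2024) use the same sign change in an elementary proof for a weaker score, the distance to calibration. In the existence proof given here, the forecaster remembers one number and never looks at her calibration errors. There is no game to solve and no hedge to find. The only result quoted is a law of large numbers, which controls the noise of the rounding.

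The closest earlier work is Mannor, Shamma and Arslan (2007). They showed that a moving average, which they call the tracking forecast, is weakly calibrated on binary sequences. Kakade and Foster (2004) showed that random rounding turns weak calibration into approximate calibration. Together these papers already imply that a rule of this kind works, so I claim no credit for the rule. What I offer is a direct proof of the whole theorem, with an explicit bound.[^1]

Let $X_1,X_2,\ldots\in\{0,1\}$ be the outcomes. Each forecast $f_t$ is one of the midpoints
$$M(i)=\frac{2i-1}{2m}\quad\text{of the intervals}\quad J_i=\Big[\frac{i-1}{m},\frac im\Big],\qquad i=1,\ldots,m.$$
Nature knows the forecasting rule and all past forecasts and outcomes, and may randomize. It must choose $X_t$ without seeing the random draw that determines $f_t$. Write $E_t$ for expectation given the history before time $t$ together with $X_t$. Thus $E_t$ averages over that one draw.

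After $T$ periods, let $n^i$ be the number of times $M(i)$ was forecast. Let $\rho^i$ be the average outcome at those times, with $\rho^i=M(i)$ if $n^i=0$. The $L_1$ calibration score is
$$C_1(T)=\sum_{i=1}^m\frac{n^i}{T}\,|\rho^i-M(i)|=\frac1T\sum_{i=1}^m\Big|\sum_{t\le T:\ f_t=M(i)}(X_t-f_t)\Big|.$$

The *averaging rule* sets $\eta=1/(4m^2)$, starts from $p_1=1/2$, and repeats two steps:

1. Draw $f_t$ from the two midpoints adjacent to $p_t$, with the probabilities that make its mean $p_t$. If $p_t\le M(1)$ or $p_t\ge M(m)$, forecast the nearest midpoint instead.

2. After seeing $X_t$, set $p_{t+1}=p_t+\eta\,(X_t-p_t)$.

Note that $p_t$ stays in $[0,1]$ and moves by at most $\eta$ in a period.

For Foster's rule, let $\pi^i$ be the point of $J_i$ nearest to $\rho^i$, and put $r^i=n^i(\rho^i-\pi^i)$. Since $r^1\ge0\ge r^m$, one of the following cases always applies:[^2]

1. If some $r^i=0$, forecast such an $M(i)$.

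2. Otherwise take an $i$ with $r^{i-1}>0>r^i$. Forecast $M(i-1)$ with probability $w$ and $M(i)$ with probability $1-w$, where $w\,r^{i-1}+(1-w)\,r^i=0$.

**Theorem 1 (Foster and Vohra; Foster)** *Let $\epsilon>0$ and let $m\ge1/\epsilon$ be an integer. Under either rule, against every strategy of nature as above, with probability one $C_1(T)<\epsilon$ for all sufficiently large $T$. More precisely:*

*(a) Under the averaging rule, for every $T\ge32m^3$,*
$$P\big(C_1(T)\ge 1/m\big)\le 2^m e^{-T/(128m^2)}.$$

*(b) Under Foster's rule, $\limsup_T C_1(T)\le 1/(2m)$ with probability one.*

Part (a) by itself gives the existence of calibrated forecasts, on Foster's grid and with randomization between two adjacent forecasts only. Part (b) is needed only for the clause about his particular rule. I will use the following form of the law of large numbers (see Cesa-Bianchi and Lugosi 2006, Appendix A).

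**Theorem 2 (Hoeffding 1963, Azuma 1967)** *Let $Y_t\in[-1,1]$ be adapted to a filtration $(\mathcal F_t)$. For every $\lambda>0$ and $T\ge1$,*
$$P\Big(\sum_{t=1}^T\big(Y_t-E[Y_t\mid\mathcal F_{t-1}]\big)\ge\lambda T\Big)\le e^{-\lambda^2T/2}.$$

*Proof of Theorem 1(a).* Consider the $2^m$ functions $g$ on $[0,1]$ that equal $\pm1$ at each midpoint, are linear between consecutive midpoints, and are constant on $[0,M(1)]$ and on $[M(m),1]$. Each has $|g|\le1$ and is $2m$-Lipschitz. Since $|x|=\max(x,-x)$,
$$T\,C_1(T)=\max_g\sum_{t=1}^T g(f_t)(X_t-f_t).\tag{1}$$

Fix $g$ and let $Y_t=g(f_t)(X_t-f_t)$. Step 1 gives $E_t\,g(f_t)=g(p_t)$. It also gives $E_t|f_t-p_t|\le\frac1{2m}$. Indeed, this is clear at the two ends, and if $p_t$ lies a fraction $\theta$ of the way from one midpoint to the next, the expectation is $2\theta(1-\theta)/m$. Writing $X_t-f_t=(X_t-p_t)+(p_t-f_t)$ and using step 2,
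$$E_tY_t\ \le\ \frac{g(p_t)(p_{t+1}-p_t)}{\eta}+\frac1{2m}\ \le\ \frac1\eta\int_{p_t}^{p_{t+1}}g(x)\,dx+m\eta+\frac1{2m}.\tag{2}$$
The second inequality holds because the rectangle differs from the oriented integral by at most $\int_0^\eta 2mu\,du=m\eta^2$.

The integrals in (2) add up to $\int_{p_1}^{p_{T+1}}g\le1$, whatever nature does. So for $T\ge32m^3$,
$$\sum_{t=1}^TE_tY_t\ \le\ 4m^2+\frac{3T}{4m}\ \le\ \frac{7T}{8m}.$$
By Theorem 2 with $\lambda=1/(8m)$, the probability that $\sum_tY_t\ge T/m$ is at most $e^{-T/(128m^2)}$. Adding over the $2^m$ functions in (1) gives the bound in (a). This bound is summable in $T$, so by Borel–Cantelli, almost surely $C_1(T)<1/m\le\epsilon$ for all large $T$.[^3] ∎

For Foster's rule I use Blackwell's idea of following a squared distance, but not his theorem. The calculation is short because the intervals that the rule might choose share a point.

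*Proof of Theorem 1(b).* Condition on the history and on the next outcome $X$, and let $M(I)$ be the next forecast. In both cases of the rule, $r^I$ has mean zero and some fixed point $q$ lies in $J_I$ for every possible $I$. Only $r^I$ changes in this period. The point $(n^I\pi^I+q)/(n^I+1)$ lies in $J_I$, so the new value of $|r^I|$ is at most
$$|(n^I\rho^I+X)-(n^I\pi^I+q)|=|r^I+X-q|.$$
Hence $\sum_i(r^i)^2$ grows by at most $2r^I(X-q)+1$, which has mean 1. After $T$ periods, therefore, $E\sum_i(r^i)^2\le T$.

Since $|\pi^i-M(i)|\le\frac1{2m}$, we have $C_1(T)\le\frac1{2m}+\frac1T\sum_i|r^i|$. The Cauchy–Schwarz and Markov inequalities now give, for every $\delta>0$,
$$P\Big(C_1(T)\ge\frac1{2m}+\delta\Big)\le\frac{m}{\delta^2T}.$$
This is summable over the squares $T=k^2$, so $\limsup_kC_1(k^2)\le\frac1{2m}$ almost surely. Finally, $T\,C_1(T)$ changes by at most 1 in a period, so $C_1(T)\le C_1(k^2)+2/k$ whenever $k^2\le T<(k+1)^2$. ∎

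None of these probability bounds depends on nature's strategy. So under either rule, the probability that $C_1(T)\ge\epsilon$ for some $T\ge T_0$ tends to zero as $T_0\to\infty$, uniformly over those strategies. This is the same uniformity that approachability provides.

[^1]: Comparing a small step with the increment of an antiderivative is a standard device in the analysis of gradient descent. Related arguments bound the regret of gradient descent against gradient-field and proximal deviations (Ahunbay 2024, Cai et al. 2025). For constant $g$, the telescoping in (2) is the identity behind the gradient equilibrium of Angelopoulos, Jordan and Tibshirani (2025). Fishelson and Mohri (2026) also obtain calibration from weighted averages of past outcomes. Their method works in any dimension, with a horizon bound exponential in $1/\epsilon$.

[^2]: In Foster's notation, $r^i=T\big((\overline e^{\,i})^+-(\overline d^{\,i})^+\big)$. His displayed step 2 names the forecasts $M(i^*)$ and $M(i^*+1)$. Both indices are one too high: his proof uses $i^*-1$ and $i^*$, with the probabilities given here.

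[^3]: Averaging also attains the constant $1/(2m)$ of part (b) if the step at time $t$ is $\eta_t=1/\sqrt t$. Inequality (2) holds with $\eta_t$ in place of $\eta$. Put $G(p)=\int_0^pg$, so that $|G|\le1$. Summation by parts gives $\sum_{t\le T}\sqrt t\,\big(G(p_{t+1})-G(p_t)\big)=\sqrt T\,G(p_{T+1})-\sum_{t\le T}(\sqrt t-\sqrt{t-1})\,G(p_t)\le2\sqrt T$. Hence $\sum_{t\le T}E_tY_t\le T/(2m)+2(m+1)\sqrt T$. Theorem 2 with arbitrarily small $\lambda$, followed by Borel–Cantelli, gives $\limsup_TC_1(T)\le1/(2m)$ almost surely.
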